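\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sCap}{\operatorname{Cap}}
\newcommand{\card}{\operatorname{card}}

\title[Connectivity of extremal nearest neighbor graphs]
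{A Short Proof of Connectivity for Nearest Neighbor Graphs of Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, connectivity, linear factor model, nearest neighbor
graphs, spectral clustering}

\begin{document}

\begin{abstract}
We give a short proof of the main theorem of Avella Medina, Davis and
Samorodnitsky on spectral clustering of extremes. The theorem concerns a
heavy-tailed linear factor model. It says that the extremes caused by one factor
lie, with probability tending to one, in one component of the $k$-nearest
neighbor graph when $k$ exceeds a large multiple of $\log n$. We show that every
point of a cluster, except the innermost one, has a neighbor that is closer to
the cluster center. This requires neither a limit theorem nor a discretization.
The original result is for dimension $d=2$ and tail index $\alpha>1$. Our
argument covers all $d\geq 2$ and all $\alpha>0$, with an explicit constant that
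does not depend on $d$. An example shows that the corresponding statement for
the mutual nearest neighbor graph is false.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The largest observations in a heavy-tailed multivariate sample often point in
only a few directions. Finding these directions tells us which variables tend to
be extreme together. In the language of regular variation \citep{resnick}, they
are the atoms of the angular measure, and a natural way to estimate them is to
project the large observations on the unit sphere and cluster the projections.
Spherical $k$-means and its variants have been analyzed for this purpose by
\citet{janssenwan} and \citet{deng}.

\citet{ADS} proposed to apply spectral clustering to the $k$-nearest neighbor
($k$-NN) graph of the projections, and they established consistency for a linear
factor model. It is easy to see that the graph does not join different clusters.
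The difficulty is to show that it does not split a cluster, and this is their
main result, Theorem~5.6 (we use the numbering of the arXiv version). Its proof,
which is the only one we know, replaces the points by a linear approximation and
bounds the density of that approximation in three ways. It then cuts the line
into quantile intervals, counts the points in each interval, compares the
lengths of nearby intervals in the bulk and in the tail, and finally controls
the approximation error. The method needs $d=2$ and $\alpha>1$. Classical
connectivity results with $k$ of order $\log n$ \citep{brito,balister,maier} do
not apply directly. They concern regions where the density is bounded from
below, whereas a rescaled cluster of extremes has heavy tails.

We will avoid all of these steps by freezing every factor except the large one.
The projection then moves on a great circle through the cluster center, and its
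position has an explicit density. A spherical cap around a sample point $\bx$
cuts an interval from this circle, and for the relevant radii the first third of
the interval is closer to the center than $\bx$ is. Each neighbor of $\bx$
therefore has a fixed chance of being closer to the center than $\bx$. With
order $\log n$ neighbors, every point can take a step inward, and all the
resulting paths end at the innermost point.

Several ingredients come from earlier work. The reduction to one large factor
and the separation of clusters are adapted from \citet{ADS}; we reprove the
crude versions that we need. Linking each point to a near point that is closer
to an origin is the idea behind the radial spanning tree of \citet{baccelli}.
Our condition \eqref{e:radial} is an approximate spherical form of the
generalized unimodality of \citet{olshen}. We also use, and verify in the form
needed, the familiar fact that the $k$ nearest neighbors of a point are
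conditionally iid in the ball determined by the next one; see \citet{biau} for
background on such arguments.

Section~\ref{sec:graphs} recalls the graphs and their role in spectral
clustering. Section~\ref{sec:model} describes the model and its clusters, and
Section~\ref{sec:main} presents the connectivity theorem.
Section~\ref{sec:mutual} shows that the theorem fails for the mutual $k$-NN
graph, for which it is also asserted in \citet[Section~3.1]{ADS}. The appendix
proves the theorem and the two lemmas behind it.

\section{Background on nearest neighbor graphs and spectral clustering}
\label{sec:graphs}

\subsection{The graphs}
Let $\|\cdot\|$ be the Euclidean norm, let
$\rho(\bx,\by)=\arccos\langle\bx,\by\rangle$ be the geodesic distance on
$\bbS^{d-1}$, and write $\sCap(\bx,r)=\{\by:\rho(\bx,\by)<r\}$. Given points
$\by_1,\dots,\by_N$ on the sphere and $l\neq i$, we call $\by_l$ a $k$-nearest
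neighbor of $\by_i$ if fewer than $k$ indices $m\neq i$ satisfy
$\rho(\by_i,\by_m)<\rho(\by_i,\by_l)$. The Euclidean distance is an increasing
function of $\rho$, so it gives the same neighbors. The \emph{$k$-NN graph}
joins two points when at least one is a $k$-nearest neighbor of the other. The
\emph{mutual $k$-NN graph} joins them when each is a $k$-nearest neighbor of the
other. We always take $k\geq1$.

\subsection{Connected components and the Laplacian}
Give the edges positive weights, and let $W$ and $D$ be the weighted adjacency
and degree matrices. The algorithm of \citet{ng} forms a matrix from orthonormal
eigenvectors for the $M$ smallest eigenvalues of $L=I-D^{-1/2}WD^{-1/2}$,
normalizes its rows, and groups them by $K$-means. The kernel of $L$ is spanned
by the vectors $D^{1/2}\mathbf{1}_{\mathcal A}$, where $\mathcal A$ runs over
the connected components \citep[Proposition~4]{luxburg}. If there are exactly
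$M$ components, the normalized rows are thus equal within a component and
orthogonal across components, and the optimal $K$-means partition is the
partition into components. Hence it is enough to identify the components.

\section{Linear factor model and its clusters of extremes}\label{sec:model}

Let $d\geq2$ and consider the model
\begin{equation}\label{e:model}
 \bX=A\bZ=\sum_{j=1}^p\ba^{(j)}Z_j ,
\end{equation}
where $A$ is a real $d\times p$ matrix with nonzero columns $\ba^{(j)}$. The
factors $Z_1,\dots,Z_p$ are iid and either nonnegative or symmetric. They have a
density $f$ such that, for some $\alpha>0$, $B\geq1$ and $z_0>0$,
\begin{equation}\label{e:tail}
 B^{-1}z^{-(\alpha+1)}\leq f(z)\leq Bz^{-(\alpha+1)},\qquad z\geq z_0 .
\end{equation}
The letter $s$ denotes a sign, with $s=1$ in the nonnegative case and $s=\pm1$
in the symmetric case. Put $w_j=\|\ba^{(j)}\|$ and $\bc_j=\ba^{(j)}/w_j$. Let
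$\cC$ be the set of all points $s\bc_j$, which we call the centers. Different
pairs $(j,s)$ may give the same center.

Let $\bX_i=A\bZ_i$, $i=1,\dots,n$, be iid copies of $\bX$. We take positive
thresholds with
\begin{equation}\label{e:un}
 nu_n^{-2\alpha}\to0 .
\end{equation}
Conditions \eqref{e:model}--\eqref{e:un} are in force throughout. The
\emph{extremal $k_n$-NN graph} is the $k_n$-NN graph of the points
$\bY_i=\bX_i/\|\bX_i\|$ with $i\in\cI_n=\{i\leq n:\|\bX_i\|>u_n\}$. For an
arbitrary fixed $b>0$, the extremes generated by factor $j$ with sign $s$ are
those indexed by
\[
 \cI_n^{(j,s)}=\{i\in\cI_n:\ sZ_{ij}>bu_n\}.
\]

It is convenient to group the extremes by center. Fix $\delta\in(0,1/2]$ and put
\[
 \gamma=\arcsin\delta,\qquad \epsilon=\delta/(w_1+\dots+w_p).
\]
We choose $\delta$ so small that $\epsilon\leq b$ and distinct centers are more
than $4\gamma$ apart. Define the events
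\[
 E_n^{(j,s)}=\bigl\{\|\bX\|>u_n,\ sZ_j>0,\
 |Z_m|\leq\epsilon u_n\text{ for all }m\neq j\bigr\}.
\]
They are disjoint, because $\|\bX\|>u_n$ forces $|Z_m|>\epsilon u_n$ for some
$m$. For $\bc\in\cC$, let $E_n(\bc)$ be the union of the $E_n^{(j,s)}$ with
$s\bc_j=\bc$. The \emph{cluster} $\cI_n(\bc)$ is the set of $i\leq n$ for which
$\bZ_i$ satisfies the conditions defining $E_n(\bc)$.

\begin{lemma}\label{l:clusters}
\textup{(i)} If $i\in\cI_n(\bc)$, then $\rho(\bY_i,\bc)<\gamma$. Hence distances
within a cluster are less than $2\gamma$, and distances between clusters are
greater than $2\gamma$.

\textup{(ii)} There are events $\Omega_n$ with
$\bbP(\Omega_n^c)=O(nu_n^{-2\alpha})$ on which $\cI_n$ is the disjoint union of
the clusters and $\cI_n^{(j,s)}\subset\cI_n(s\bc_j)$ for all $j$ and $s$.
\end{lemma}

\begin{proof}
On $E_n^{(j,s)}$, with $\bc=s\bc_j$, we have
\begin{equation}\label{e:split}
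 \bX=w_j|Z_j|\,\bc+\bV,\qquad \bV=\sum_{m\neq j}\ba^{(m)}Z_m,\qquad
 \|\bV\|\leq\delta u_n<\delta\|\bX\|.
\end{equation}
The distance from $\bX$ to the ray through $\bc$ is thus less than
$\delta\|\bX\|$, which gives (i). Let $\Omega_n$ be the event that no $\bZ_i$,
$i\leq n$, has two coordinates exceeding $\epsilon u_n$ in absolute value. Then
$\bbP(\Omega_n^c)\leq np^2\,\bbP(|Z_1|>\epsilon u_n)^2=O(nu_n^{-2\alpha})$. On
$\Omega_n$, every $\bZ_i$ with $i\in\cI_n$ has exactly one such coordinate.
Since $\epsilon\leq b$, this gives (ii).
\end{proof}

\section{Connected components of the extremal $k$-NN graph}\label{sec:main}

We must check that the graph keeps different clusters apart and that it holds
each cluster together. The first task is the easier one. It is not needed for
Theorem~\ref{t:main}, only for its corollary and for Section~\ref{sec:mutual}.

\begin{proposition}\label{p:apart}
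If $k_n=o(nu_n^{-\alpha})$ then, with probability tending to one, every cluster
has at least $k_n+2$ points and contains all the $k_n$-nearest neighbors of its
points.
\end{proposition}

\begin{proof}
The probability of $E_n^{(j,s)}$ is at least
$\bbP(Z_1>2u_n/w_j)\,\bbP(|Z_1|\leq\epsilon u_n)^{p-1}$, which is of order
$u_n^{-\alpha}$. Each cluster size is therefore binomial, and its mean divided
by $k_n$ tends to infinity. Chebyshev's inequality gives the first claim, and
Lemma~\ref{l:clusters} then gives the second.
\end{proof}

For the second task we need just one property of the law of a cluster. Given a
unit vector $\be$ orthogonal to $\bc$, consider the meridian
\[
 \by_\be(\theta)=\bc\cos\theta+\be\sin\theta,\qquad 0<\theta<\pi/2 ,
\]
and note that $\rho(\by_\be(\theta),\bc)=\theta$. Let $0<\kappa\leq1$. We call a
probability measure on $\bbS^{d-1}$ \emph{$\kappa$-radial about $\bc$} if it is
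a mixture of laws of points $\by_\be(\Theta)$, where $\Theta$ has a density $g$
on $(0,\pi/2)$ satisfying
\begin{equation}\label{e:radial}
 g(\theta')\geq\kappa\,g(\theta)\qquad\text{whenever }\
 \theta/3\leq\theta'\leq\theta .
\end{equation}
Both $\be$ and $g$ may vary over the mixture. In words, the density cannot drop
much when one moves part of the way toward the center.

\begin{lemma}\label{l:radial}
Suppose that $A$ has rank at least two, and let $\kappa=B^{-2}3^{-(2\alpha+1)}$.
For all large $n$ and every $\bc\in\cC$, the conditional law of $\bX/\|\bX\|$
given $E_n(\bc)$ is $\kappa$-radial about $\bc$.
\end{lemma}

The next lemma makes no reference to extremes.

\begin{lemma}\label{l:descent}
The $k$-NN graph of $N$ iid points from a $\kappa$-radial law is disconnected
with probability at most $N(1-\kappa/3)^k$.
\end{lemma}

Together the two lemmas yield the main result. All three proofs are in the
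appendix.

\begin{theorem}\label{t:main}
Assume \eqref{e:model}--\eqref{e:un}, and let $k_n\geq G\log n$ with
$G=9^{\alpha+1}B^2$. Then, with probability tending to one, for every $j$ and
$s$ all the points $\bY_i$, $i\in\cI_n^{(j,s)}$, lie in one connected component
of the extremal $k_n$-NN graph. The same is true of the points of each cluster
$\cI_n(\bc)$, $\bc\in\cC$.
\end{theorem}

\begin{remark}
Theorem~\ref{t:main} contains Theorem~5.6 of \citet{ADS} for the $k$-NN graph.
That theorem has $d=2$, $\alpha>1$ and $b^{-1}=d^{1/2}\max_{m,j}a_{mj}$. Besides
\eqref{e:tail}, it assumes asymptotically Pareto tails and a bounded density
that is bounded away from zero on compact intervals. Its thresholds satisfy
$u_n^\alpha/n\to0$ and $u_n^\alpha/n^{(\alpha+2)/(\alpha+3)}\to\infty$. The last
condition implies \eqref{e:un}, since $(\alpha+2)/(\alpha+3)>1/2$.
\end{remark}

Combining Theorem~\ref{t:main} with Lemma~\ref{l:clusters},
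Proposition~\ref{p:apart} and Section~\ref{sec:graphs}, we obtain Corollary~5.7
of \citet{ADS} in every dimension.

\begin{corollary}
If $G\log n\leq k_n=o(nu_n^{-\alpha})$ then, with probability tending to one,
the connected components of the extremal $k_n$-NN graph are exactly the clusters
$\cI_n(\bc)$, $\bc\in\cC$, and spectral clustering with $M=\card(\cC)$ returns
these clusters.
\end{corollary}

\section{An example for the mutual $k$-NN graph}\label{sec:mutual}

The outermost point of a cluster can be so remote that no other point selects
it as a neighbor. This does no harm in the $k$-NN graph, but in the mutual graph
such a point is isolated.

\begin{proposition}\label{p:mutual}
Let $d=p=2$, let $A$ be the identity matrix, and take $b=2^{-1/2}$ and
$f(z)=\frac\alpha2(1+|z|)^{-(\alpha+1)}$. Suppose that \eqref{e:un} holds and
$k_n=o(nu_n^{-\alpha})$. Then, with probability bounded away from zero for large
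$n$, the points indexed by $\cI_n^{(1,1)}$ do not lie in one component of the
mutual $k_n$-NN graph of the extremes.
\end{proposition}

\begin{proof}
Let $\bc=(1,0)^\top$, $E=E_n(\bc)=E_n^{(1,1)}$ and
$\Theta=\rho(\bX/\|\bX\|,\bc)$. On $E$ we have $\tan\Theta=|Z_2|/Z_1$ and
$Z_1>(1-\epsilon^2)^{1/2}u_n>bu_n$. In particular,
$\cI_n(\bc)\subset\cI_n^{(1,1)}$. Put $t_n=n^{1/\alpha}u_n^{-2}$, so that
$t_n\to0$ and $u_nt_n\to\infty$. For large $n$ we have $\tan(3t_n)<4t_n$ and
$9t_n<\epsilon$. Hence, for some constants $C_1,C_2>0$,
\begin{align*}
 q_n:=\bbP(E,\,\Theta>t_n)
 &\leq\bbP(Z_1>bu_n)\,\bbP(|Z_2|>bu_nt_n)\leq C_1/n,\\
 q_n':=\bbP(E,\,\Theta>3t_n)
 &\geq\bbP(u_n<Z_1<2u_n)\,\bbP(8u_nt_n<Z_2<9u_nt_n)\geq C_2/n .
\end{align*}
Consider the event that one point of the cluster is more than $3t_n$ from $\bc$
and all its other points are within $t_n$ of $\bc$. Its probability is
$nq_n'(1-q_n)^{n-1}$, which is bounded away from zero. Intersect it with the
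event of Proposition~\ref{p:apart}. The neighbors of the remote point then all
lie in the cluster. Every other point of the cluster has at least $k_n$ further
points within distance $2t_n$, while its distance to the remote point exceeds
$2t_n$. The remote point is therefore isolated in the mutual graph.
\end{proof}

Take $\alpha>1$, $u_n=n^{\beta/\alpha}$ with $(\alpha+2)/(\alpha+3)<\beta<1$,
and $k_n=\lceil(\log n)^2\rceil$. For large $n$ the example then meets all the
hypotheses of Theorem~5.6 of \citet{ADS}, whatever the constant in front of
$\log n$. That theorem must therefore be read as a statement about the $k$-NN
graph only.

\section{Discussion}

The connectivity of a cluster of extremes follows from the tail density of the
one large factor. The other factors select a meridian and its scale, and we
never have to estimate their joint law. This is why the dimension and the
behavior of $f$ near the origin play no role. The proof also gives the bound
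\eqref{e:bound}, which shows that $k_n-G\log(nu_n^{-\alpha})\to\infty$ is enough
in Theorem~\ref{t:main}. We have not tried to optimize $G$. It would be
interesting to treat thresholds lower than \eqref{e:un} allows, where
observations with two large factors appear between the clusters.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{l:radial}}
A mixture of laws that are $\kappa$-radial about $\bc$ is again $\kappa$-radial
about $\bc$. We may therefore condition on a single event $E_n^{(j,s)}$ with
$s\bc_j=\bc$, and on the values $Z_m\in[-\epsilon u_n,\epsilon u_n]$, $m\neq j$.
This fixes the vector $\bV$ in \eqref{e:split}. Write $\bV=v\bc+\sigma\be$,
where $\sigma\geq0$ and $\be$ is a unit vector orthogonal to $\bc$. Almost
surely $\sigma>0$, because some column $\ba^{(m)}$ is not parallel to $\bc$ and
$Z_m$ has a density.

The remaining variable $\zeta=sZ_j$ has density $f$, and
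$\bX=(w_j\zeta+v)\bc+\sigma\be$. The angle $\Theta\in(0,\pi)$ between $\bX$ and
$\bc$ thus satisfies
\[
 \|\bX\|=\frac{\sigma}{\sin\Theta},\qquad
 \zeta=z(\Theta),\quad\text{where }\ z(\theta)=\frac{\sigma\cot\theta-v}{w_j}.
\]
If $\|\bX\|>u_n$, then $\|\bX\|>\|\bV\|$, so $|\sigma\cot\Theta|>|v|$ and
$\zeta$ has the sign of $\cot\Theta$. Hence $E_n^{(j,s)}$ reduces to the event
$\Theta<\theta_0:=\arcsin(\sigma/u_n)$. Given this event,
$\bX/\|\bX\|=\by_\be(\Theta)$, and $\Theta$ has density
\[
 g(\theta)\ \propto\ \frac{f(z(\theta))}{\sin^2\theta}\,
 \mathbf 1(0<\theta<\theta_0).
\]
For $\theta<\theta_0$, \eqref{e:split} and $\delta\leq1/2$ give
\[
 \frac{u_n}{2}\leq\frac{\sigma}{2\sin\theta}\leq w_jz(\theta)
 \leq\frac{3\sigma}{2\sin\theta}.
\]
In particular, \eqref{e:tail} applies at $z(\theta)$ once $u_n\geq2w_jz_0$. Now
let $\theta/3\leq\theta'\leq\theta<\theta_0$ and put
$q=\sin\theta/\sin\theta'$. Then $1\leq q\leq3$ and
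$z(\theta')/z(\theta)\leq3q$, so that
\[
 \frac{g(\theta')}{g(\theta)}\geq B^{-2}(3q)^{-(\alpha+1)}q^2
 \geq B^{-2}3^{-(2\alpha+1)}=\kappa .
\]
For $\theta\geq\theta_0$, \eqref{e:radial} holds because $g(\theta)=0$. \qed

\subsection*{Proof of Lemma \ref{l:descent}}
Let $\mu$ be $\kappa$-radial about $\bc$, and let $\bx$ be a point with
$t=\rho(\bx,\bc)\in(0,\pi/2)$. We first show that $\rho(\bx,\cdot)$ has no atoms
under $\mu$, and that
\begin{equation}\label{e:cap}
 \mu\bigl(\sCap(\bx,r)\cap\sCap(\bc,t)\bigr)\geq
 \frac\kappa3\,\mu\bigl(\sCap(\bx,r)\bigr),\qquad 0<r\leq2t .
\end{equation}
Both properties pass to mixtures, so we may assume that $\mu$ lives on one
meridian $\by_\be$, with density $g$. Since
$|\langle\bx,\be\rangle|\leq\sin t$, we can write
\[
 \langle\bx,\by_\be(\theta)\rangle
 =\cos t\cos\theta+\langle\bx,\be\rangle\sin\theta
 =\lambda\cos(\theta-\varphi)
\]
with $\lambda>0$ and $|\varphi|\leq t$. As $|\theta-\varphi|<\pi$, the distance
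$\rho(\bx,\by_\be(\theta))$ is a strictly increasing function of
$|\theta-\varphi|$. It takes each value at most twice, so there are no atoms.

It also follows that the set of $\theta$ with
$\by_\be(\theta)\in\sCap(\bx,r)$, if nonempty, is an interval of the form
$(\theta_1,\theta_2)=(\varphi-h,\varphi+h)\cap(0,\pi/2)$. If $\theta_1>0$, its
midpoint is at most $\varphi\leq t$. If $\theta_1=0$, we note that
$\theta_2\leq t+r\leq3t$ by the triangle inequality. In both cases the first
third of the interval lies in $(0,t)$. The map
$\psi(\theta)=\theta_1+(\theta-\theta_1)/3$ sends the interval onto its first
third and satisfies $\theta/3\leq\psi(\theta)\leq\theta$. By \eqref{e:radial},
the first third has mass
\[
 \frac13\int_{\theta_1}^{\theta_2}g(\psi(\theta))\,d\theta
 \geq\frac\kappa3\int_{\theta_1}^{\theta_2}g(\theta)\,d\theta ,
\]
which proves \eqref{e:cap}.

Now let $\bY_1,\dots,\bY_N$ be iid from an arbitrary law $\mu$ that is
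$\kappa$-radial about $\bc$. We may assume that $N\geq k+2$, since otherwise the
graph is complete. Almost surely the distances of the points to $\bc$ are
distinct, and so are the distances from any one point to the others. Call the
point closest to $\bc$ \emph{innermost}. Call any other point \emph{stuck} if
none of its $k$ nearest neighbors is closer to $\bc$ than it is. If no point is
stuck, then repeated inward steps join every point to the innermost one, and the
graph is connected. So it suffices to show that the event
$S=\{\bY_1\text{ is stuck}\}$ has probability at most $(1-\kappa/3)^k$.

For a set $J\subset\{2,\dots,N\}$ of size $k$, let $H_J$ be the event that $J$
indexes the $k$ nearest neighbors of $\bY_1$. Condition on the $\sigma$-field
$\mathcal F_J$ generated by the $\bY_l$, $l\notin J$, and put
\[
 \bx=\bY_1,\qquad t=\rho(\bx,\bc),\qquad
 r=\min_{l\notin J\cup\{1\}}\rho(\bx,\bY_l).
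\]
Up to a null set, $H_J$ is the event that all $\bY_l$, $l\in J$, fall in
$\sCap(\bx,r)$. On $S\cap H_J$ these points also avoid $\sCap(\bc,t)$. The
innermost point then has its index outside $J\cup\{1\}$, and so $r\leq2t$.
Hence, by \eqref{e:cap},
\begin{align*}
 \bbP(S\cap H_J\mid\mathcal F_J)
 &\leq\mathbf 1(r\leq2t)\,\mu\bigl(\sCap(\bx,r)\setminus\sCap(\bc,t)\bigr)^k\\
 &\leq(1-\kappa/3)^k\mu\bigl(\sCap(\bx,r)\bigr)^k
 =(1-\kappa/3)^k\,\bbP(H_J\mid\mathcal F_J).
\end{align*}
Take expectations and sum over $J$. Since $\sum_J\bbP(H_J)=1$, we obtain
$\bbP(S)\leq(1-\kappa/3)^k$. \qed

\subsection*{Proof of Theorem \ref{t:main}}
Let $\mathcal G_n(\bc)$ be the $k_n$-NN graph built from the cluster
$\cI_n(\bc)$ alone. By Lemma~\ref{l:clusters}, on $\Omega_n$ each point is
closer to all points of its own cluster than to any other extreme. Hence
$\mathcal G_n(\bc)$ is a subgraph of the extremal $k_n$-NN graph. On $\Omega_n$
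we also have $\cI_n^{(j,s)}\subset\cI_n(s\bc_j)$. The conclusion therefore holds
whenever $\Omega_n$ occurs and no $\mathcal G_n(\bc)$ is disconnected.

If $A$ has rank one, the points of each cluster coincide and
$\mathcal G_n(\bc)$ is complete. (Only here do ties matter. Breaking them by
index would also give a connected graph, with every point joined to the first.)

Suppose that the rank is at least two. Given the index set $\cI_n(\bc)$, the
points of the cluster are iid with the law in Lemma~\ref{l:radial}; note that we
do not condition on $\Omega_n$. Since $\kappa/3=1/G$, Lemma~\ref{l:descent}
shows that for large $n$ the conclusion fails with probability at most
\begin{equation}\label{e:bound}
\begin{split}
 &\bbP(\Omega_n^c)+\sum_{\bc\in\cC}
 \bbE\bigl[\card(\cI_n(\bc))\bigr]\,e^{-k_n/G}\\
 &\qquad\leq O(nu_n^{-2\alpha})+n\,\bbP(\|\bX\|>u_n)\,e^{-k_n/G}.
\end{split}
\end{equation}
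This tends to zero by \eqref{e:un}, because $ne^{-k_n/G}\leq1$ and
$u_n\to\infty$. \qed

\end{document}
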